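# Eigen Analysis of the Conjugate Kernel and Neural Tangent Kernel at the End of Rich Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We study networks with $L$ hidden layers, all trained by gradient flow on the squared loss from a standard Gaussian initialization. The inputs come from a centered Gaussian mixture, and the sample size $n$, the dimension and the widths are proportional. The activations are smooth with a nonzero linear part, and the first is nonlinear. Each later layer either has an activation whose second derivative has Gaussian mean zero, such as tanh, or subtracts the mean over its neurons. The labels are multiplied by a richness parameter $A$, ranging from a large constant to a small power of $n$.

We prove that the flow converges, and we determine its final kernels and predictions up to relative error $O(A^{-1/(L+1)}\log A)$. The conjugate kernel of every layer has a dominant isolated eigenvalue whose eigenvector is aligned with the labels, and these eigenvalues follow an explicit geometric law in the layer index. The predictor is kernel interpolation with the tangent kernel of the first layer alone. To leading order it does not depend on the depth, the widths or the later activations. Consequently, training can discard a group feature that is visible in the kernel spectrum at initialization: on one such mixture the test accuracy tends to chance as $A$ grows.

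## 1. Introduction

The success of deep networks is usually attributed to the way their hidden representations adapt to the data. Two matrices record this adaptation. The conjugate kernel (CK) is the Gram matrix of a hidden layer, and the neural tangent kernel (NTK; Jacot et al., 2018) is the Gram matrix of the gradients of the output. At random initialization, their spectra are described by random matrix theory (Fan & Wang, 2020; Gu et al., 2022; Wang et al., 2024; Cranston et al., 2026).

Li, Han & Yang (2025) determined the isolated eigenvalues and eigenvectors of the expected kernels for Gaussian mixtures whose classes differ in covariance. They showed how such group features pass through random hidden layers. They also suggested that an informative leading eigenspace is what a network learns first. That suggestion rests on a kernel that stays fixed during training. In experiments at finite width the kernels move, and new outliers appear (Fan & Wang, 2020; Wang et al., 2023). This raises the question answered here:

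**How do group features evolve through the hidden layers of a trained network, and which of them does the network use?**

Existing results cover parts of this question. At proportional width, Ba et al. (2022) and Wang et al. (2024) analyze the first gradient steps of a network with one hidden layer. Wang et al. (2023) prove convergence and invariance of the bulk spectra for one sufficiently wide hidden layer with a frozen readout, but leave the outliers undetermined. Lauditi et al. (2026) derive mean-field equations for outliers of weight matrices, in nonlinear networks of infinite width and in linear networks of proportional width. For deep *linear* networks with small initialization, Atanasov et al. (2022) derive the final kernels, and P. Wang et al. (2023) prove a geometric compression of features across layers. In nonlinear networks, outliers that strengthen with depth and a geometric law of class separation have been observed experimentally (Papyan, 2020; He & Su, 2023).

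We determine the end point of training for deep nonlinear networks of proportional width. Under Assumptions 2.1–2.3, and for label scales $A_0\le A\le n^{c_*}$, the results are as follows.

- Gradient flow converges to zero training loss, for any fixed ratios of the widths to $n$.
- The CK of layer $\ell$ has a label-aligned eigenvalue of order $A^{2\ell/(L+1)}$, with an explicit constant. The final NTK is also explicit.
- The predictor is interpolation with a one-layer kernel. This kernel contains the second-order covariance statistics of Li et al., but not their trace statistic.

The proof compares the network with a linear network that has a trainable input at every layer. The main difficulty is to show that training selects the longest path of that network. Conservation laws do not decide this, and we use a positivity property of the Gaussian initialization. We also need to keep the comparison valid up to infinite time while $A$ grows.

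Several ingredients have known antecedents. Balancedness and alignment of layers come from Arora et al. (2018), Du et al. (2018) and Ji & Telgarsky (2019). Expanding a trajectory in products of the initial matrices resembles Chizat et al. (2024). Our Lemma A.4 is in the spirit of the small-Hessian estimates of Liu et al. (2020).

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the Hadamard product. The variable $\xi$ is standard normal. Positive constants $c,C$ do not depend on $n$ or $A$ and may change from line to line. The abbreviation "whp" means with probability tending to one, uniformly in the allowed $A$.

## 2. Preliminaries

Let $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ have independent columns, with $x_i\sim\mathcal N(0,C_a/p)$ when $i$ belongs to class $a\in\{1,\dots,K\}$. Each class is split into a training part and a test part. The nonempty parts are called *cells*. The coordinate projection onto the training samples is $\Pi$, and the subscript "tr" denotes restriction to them. As in Li et al., $J\in\mathbb R^{n\times K}$ contains the class indicators, and $T=\{\operatorname{tr}(C_aC_b)/p\}_{a,b}$. The labels are $y=\Pi Jy^0$ for a fixed nonzero $y^0\in\mathbb R^K$.

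With $X_0=X$ and $d_0=p$, the network is

$$H_\ell=W_\ell X_{\ell-1},\qquad X_\ell=d_\ell^{-1/2}P_\ell\,\sigma_\ell(H_\ell)\in\mathbb R^{d_\ell\times n},\qquad f=X_L^\top a .$$

Here $P_\ell$ is the identity, or the centering matrix $I-\mathbf 1\mathbf 1^\top/d_\ell$ used in layer normalization. We set $P_0=I$. All parameters $\theta=(W_1,\dots,W_L,a)$ follow

$$\dot\theta=-\nabla_\theta\,\tfrac12\,|\Pi(Ay-f)|^2 .$$

Up to a change of time, this is the same as fitting $y$ with the output $f/A$. Large $A$ is therefore the rich direction of Chizat et al. (2019). The empirical CK and NTK are $K_\ell=X_\ell^\top X_\ell$ and $\Theta=Df\,Df^*$, where $Df$ is the Jacobian in $\theta$.

**Assumption 2.1.** The integers $K$ and $L\ge1$ are fixed. The dimension $p$, the widths $d_\ell$ and the cell sizes lie between $cn$ and $Cn$, and every class has a training cell. Moreover $\|C_a\|\le C$ and $\operatorname{tr}C_a/p=\tau_0^2+O(p^{-1/2})$ for a fixed $\tau_0>0$.

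**Assumption 2.2.** The entries of the initial parameter $\theta_0$ are independent standard normal variables, independent of $X$.

**Assumption 2.3.** Each $\sigma_\ell$ is $C^3$ with bounded first three derivatives. Define

$$\tau_\ell^2=\mathbb E\sigma_\ell(\tau_{\ell-1}\xi)^2,\qquad b_\ell=\mathbb E\sigma_\ell'(\tau_{\ell-1}\xi),\qquad \eta_\ell=\mathbb E\sigma_\ell''(\tau_{\ell-1}\xi).$$

We require:

- $\mathbb E\sigma_\ell(\tau_{\ell-1}\xi)=0$ and $b_\ell\ne0$ for all $\ell$;
- $\sigma_1$ is not affine, and $P_1=I$;
- for each $\ell\ge2$, either $P_\ell$ is the centering matrix, or $P_\ell=I$ and $\eta_\ell=0$.

Thus the later layers may use tanh without centering, or suitably shifted softplus or GELU with centering. The value of $\eta_1$ is unrestricted.

The results are expressed through the matrix

$$N=b_1^2X^\top X+\nu I+\frac{\eta_1^2}{p}JTJ^\top,\qquad \nu=\tau_0^2\operatorname{Var}\sigma_1'(\tau_0\xi)>0. \tag{1}$$

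This is the high-dimensional form of the first-layer tangent kernel $x_i^\top x_k\,\mathbb E_w[\sigma_1'(w^\top x_i)\sigma_1'(w^\top x_k)]$. Put

$$\alpha=N_{\rm tr}^{-1}y_{\rm tr},\qquad \|y\|_N^2=y_{\rm tr}^\top\alpha,\qquad y^*=N_{\cdot,\rm tr}\,\alpha,\qquad \mathcal Y=\frac{y^*y^{*\top}}{\|y\|_N^2}.$$

The vector $y^*\in\mathbb R^n$ is the kernel interpolant, and it equals $y$ on the training set. Finally, let $w_1=1/d_1$ and $w_\ell=b_\ell^2/d_\ell$ for $\ell\ge2$. Define $\Lambda>0$ and $\lambda_\ell$ by

$$\Lambda^{L+1}w_1\cdots w_L=A^2\|y\|_N^2,\qquad \lambda_\ell=\Lambda^\ell\,w_1\cdots w_\ell . \tag{2}$$

Whp $\|y\|_N^2\asymp n$, so $\lambda_\ell\asymp A^{2\ell/(L+1)}$.

## 3. Main results: eigen analysis of the trained CK and NTK

### 3.1. The trained kernels

**Theorem 3.1.** *Under Assumptions 2.1–2.3, there are constants $A_0,c_*,C>0$ with the following property. Let $A_0\le A\le n^{c_*}$ and $\varepsilon=A^{-1/(L+1)}\log A$. Then whp the gradient flow converges to a point $\theta_\infty$ with zero training loss. At $\theta_\infty$, for every $\ell\le L$,*

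1. $\|K_\ell-\lambda_\ell\mathcal Y\|\le C\varepsilon\lambda_\ell$;
2. $\|\Theta-\lambda_L(N+L\mathcal Y)\|\le C\varepsilon\lambda_L$;
3. $|f/A-y^*|\le C\varepsilon\sqrt n$;
4. $\|X_\ell(\theta_\infty)-X_\ell(\theta_0)\|_F\le n^{1/4}$.

The statements cover training and test samples together. Items 1 and 2 have the shape found by Atanasov et al. (2022) for linear networks, with $N$ replacing $X^\top X$. The nonlinearity of the first layer survives in $N$, through $\nu$ and $T$. The later activations enter only through the scalars $b_\ell$.

### 3.2. Isolated eigenvalues and their eigenvectors

**Corollary 3.2 (Geometric law).** *In the setting of Theorem 3.1, whp the following hold for the trained CK on the training set, at every layer $\ell$.*

1. *Its largest eigenvalue is $(1+O(\varepsilon))\lambda_\ell|y|^2/\|y\|_N^2$, and all the others are $O(\varepsilon\lambda_\ell)$.*
2. *Its leading unit eigenvector is within $O(\varepsilon)$ of $\pm y_{\rm tr}/|y|$.*
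3. *Its empirical spectral distribution is at Lévy distance $o(1)$ from that at initialization.*
4. *Suppose $y^0$ is not constant. Let $\mathrm{Sep}_\ell$ be the trace of the between-class scatter of layer $\ell$, divided by the trace of its within-class scatter. Then, for $\ell\ge2$,*

$$\frac{\mathrm{Sep}_\ell}{\mathrm{Sep}_{\ell-1}}=\big(1+O(\varepsilon)+o(1)\big)\,\frac{b_\ell^2\tau_{\ell-1}^2}{\tau_\ell^2}\,\frac{\Lambda}{d_\ell}.$$

Suppose that the layers have equal widths, and that the later layers share one activation with $\tau_\ell=\tau_{\ell-1}$. Then every layer multiplies the outlier, and the separation, by the same factor of order $A^{2/(L+1)}$. This is a law of the kind observed by He & Su (2023), who use a different measure of separation.

*Remark 3.3.* On the training set, the matrix in item 2 of Theorem 3.1 is

$$b_1^2X_{\rm tr}^\top X_{\rm tr}+\nu I+\frac1pJ_{\rm tr}\Big(\eta_1^2T+\frac{Lp}{\|y\|_N^2}\,y^0y^{0\top}\Big)J_{\rm tr}^\top .$$

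This is a finite-rank deformation of the kind analyzed by Li et al. After normalization by $\lambda_L$, depth changes only the strength of the label term.

## 4. Theoretical insights for machine learning applications

**Corollary 4.1 (Test outputs).** *In the setting of Theorem 3.1, whp the test outputs divided by $A$ are within root mean square error $C\varepsilon$ of the variables $y_i^*$. Given the training data, these variables are independent. In class $a$ they have law $\mathcal N(m_a,s_a^2)$, where*

$$m=\eta_1^2T\,(G_K^{-1}+\eta_1^2T)^{-1}y^0,\qquad s_a^2=\frac{b_1^4}{p}\,\alpha^\top X_{\rm tr}^\top C_aX_{\rm tr}\alpha,$$

*and $G_K=p^{-1}J_{\rm tr}^\top(b_1^2X_{\rm tr}^\top X_{\rm tr}+\nu I)^{-1}J_{\rm tr}$.*

The deterministic equivalent of $G_K$ is given by Benaych-Georges & Couillet (2016). The class means of the output are driven by $T$. The initial kernels contain a second source of group information, namely differences of order $\sqrt p$ between the traces of the $C_a$. That source has disappeared.

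**Corollary 4.2 (A group feature lost in training).** *Take two classes with labels $\pm1$, equal training sizes, equal nonzero test sizes, and $C_\pm=(1\pm q/\sqrt p)I$ for a fixed $q>0$. In the setting of Theorem 3.1, whp every classifier obtained by thresholding the trained output has test accuracy $\frac12+O(\varepsilon^{2/3})+o(1)$.*

This task is easy when $q$ is large. Thresholding $|x|^2$ has limiting accuracy $\mathbb P(\xi\le q/\sqrt2)$. For an uncentered network with $\eta_1\neq0$, the equivalent of the expected initial CK (Li et al., 2025, Lemma 2.4, due to Gu et al.) contains a label-aligned term of order $q^2$. That term dominates for large $q$. Mixtures of this type are used in the simulations of Li et al.

After rich training, every layer again has a label-aligned outlier on the training set, but the predictions are at chance. An informative eigenvector therefore does not certify generalization, whether it is seen before training or after. Petrini et al. (2022) describe a different mechanism by which feature learning can be harmful.

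## 5. Conclusion

In the regime of Theorem 3.1, depth determines how the label signal is distributed across the layers, while the first layer determines the predictions.

The exponent $c_*$ is small and has not been optimized, so the mean-field scale $A\asymp\sqrt n$ is not covered. We also do not treat ReLU, vector outputs, discrete steps, or uncentered later layers with $\eta_\ell\ne0$. A natural next question is the scale of $A$ at which depth starts to affect the predictor.

## A. Appendix

In Sections A.1–A.4 and A.6, the symbols $W_\ell,a,f$ denote the original quantities divided by $\sqrt n$. We put $\hat y=y/|y|$ and write $A$ for $A|y|/\sqrt n$. Then $H_\ell=\sqrt nW_\ell X_{\ell-1}$, the kernels are unchanged, and

$$\dot\theta=Df(\theta)^*r,\qquad r=\Pi(A\hat y-f).$$

Replacing $\sigma_\ell(x)$ by $\sigma_\ell(-x)$ and $W_\ell$ by $-W_\ell$ where necessary, we assume $b_\ell>0$. We set $t_*=(\log n)^2$. Columns of $X_\ell$ and $H_\ell$ are written $x_{\ell,i}$ and $h_{\ell,i}$.

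Let $\omega$ be the standard Gaussian vector that generates $(\theta_0,X)$. A *point* is a pair $(\theta,X)$, and distances between points are Euclidean. Moving $\omega$ by $s$ moves the initial point by at most $Cs/\sqrt n$. The law of the initial point is invariant under permutations of the neurons of a layer and of the samples of a cell. We refer to this as *symmetry*.

We write $Y\prec Y'$ when $|Y|\le(A\log n)^CY'$. A vector or matrix is *flat* if its entries are $\prec n^{-1/2}$. The constant $c_*$ is chosen last, so that the finitely many factors hidden in $\prec$ are below $n^{1/100}$.

We use Gaussian concentration for Lipschitz functions and the following form of isoperimetry (Ledoux, 2001):

$$\mathbb P(\mathcal G)\ge\tfrac14\ \Longrightarrow\ \mathbb P\big(\operatorname{dist}(\omega,\mathcal G)>s\big)\le e^{-s^2/4}\qquad(s\ge3). \tag{3}$$

The auxiliary Lemmas A.5–A.9 are proved in Section A.6.

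### A.1. Proof of Theorem 3.1

Put $\tilde\sigma_\ell(x)=\sigma_\ell(x)-b_\ell x$ and $\kappa_\ell=b_\ell\sqrt{n/d_\ell}$. Then, exactly,

$$X_\ell=\kappa_\ell U_\ell X_{\ell-1}+Z_\ell,\qquad U_\ell=P_\ell W_\ell P_{\ell-1},\qquad Z_\ell=d_\ell^{-1/2}P_\ell\tilde\sigma_\ell(H_\ell). \tag{4}$$

Let $U_{L+1}=(P_La)^\top$ and $\kappa_{L+1}=1$. Define $\gamma_{L+1}=1$ and $\gamma_{\ell-1}=\kappa_\ell U_\ell^\top\gamma_\ell$.

For $v\in\mathbb R^n$, let $\psi_{\ell,j}(v)$ be the gradient in $\theta$ of $d_\ell^{-1/2}\sum_iv_i\tilde\sigma_\ell((H_\ell)_{ji})$ at initialization. Define deterministic matrices $M_\ell$ by

$$v^\top M_\ell v'=\mathbb E\langle\psi_{\ell,1}(v),\psi_{\ell,1}(v')\rangle .$$

They are positive semidefinite, and $\|M_\ell\|\le C$ by Lemma A.5. By symmetry, their off-diagonal entries are constant on pairs of cells, and hence are $O(1/n)$. In particular, $M_\ell$ maps flat vectors to flat vectors.

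For the first layer, $(d_1/n)(M_1)_{ik}=\mathbb E[x_i^\top x_k\,\tilde\sigma_1'(w^\top x_i)\tilde\sigma_1'(w^\top x_k)]$ with $w$ standard normal. The diagonal entries are $\nu+O(n^{-1/2})$. For $i\ne k$, expand the expectation over $w$ in the covariance $x_i^\top x_k$, and use $\mathbb E\tilde\sigma_1'(\tau_0\xi)=0$. The entry is $\eta_1^2\,\mathbb E(x_i^\top x_k)^2+O(n^{-3/2})$. Therefore

$$N_\circ:=b_1^2X^\top X+(d_1/n)M_1\quad\text{satisfies}\quad\|N_\circ-N\|\le Cn^{-1/2}. \tag{5}$$

The *linear system* has free variables $\bar U_\ell,\bar Z_\ell$, started from $U_\ell(\theta_0),Z_\ell(\theta_0)$. They define $\bar X_\ell$ by the first identity in (4), and then $\bar f,\bar r,\bar\gamma_\ell$ as above. They evolve by

$$\frac{d\bar U_\ell}{dt}=\kappa_\ell\bar\gamma_\ell(\bar X_{\ell-1}\bar r)^\top,\qquad \frac{d\bar Z_\ell}{dt}=\bar\gamma_\ell(M_\ell\bar r)^\top. \tag{6}$$

This is the gradient flow of $\frac12|\bar r|^2$ in the variables $(\bar U_\ell,\zeta_\ell)$, where $\bar Z_\ell=Z_\ell(\theta_0)+\zeta_\ell M_\ell^{1/2}$. It therefore exists for all time. It preserves the ranges of the $P_\ell$, and $d\bar f/dt=\bar\Theta\bar r$ with

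$$\bar\Theta=\bar K_L+\sum_{\ell=1}^L|\bar\gamma_\ell|^2(\kappa_\ell^2\bar K_{\ell-1}+M_\ell),\qquad \bar K_\ell=\bar X_\ell^\top\bar X_\ell. \tag{7}$$

**Proposition A.1.** *If $A_0$ is large, then whp there is a function $1\le R(t)\le CA^{1/(L+1)}$ such that*

$$\|\bar U_\ell\|+\|\bar Z_\ell\|\le CR,\qquad \int_0^\infty R^{L-1}|\bar r|\,dt\le C\log A,\qquad |\bar r(t)|\le CAe^{-t}. \tag{8}$$

*At time $t_*$, the linear system satisfies items 1–3 of Theorem 3.1, and $\bar\Theta\succeq cI$.*

**Proposition A.2.** *Whp the gradient flow converges to a zero-loss point $\theta_\infty$ with $|\theta_\infty-\theta_0|\prec1$. At this point, $X_\ell$, $f$ and $\Theta$ differ in norm from $\bar X_\ell(t_*)$, $\bar f(t_*)$ and $\bar\Theta(t_*)$ by $\prec n^{-1/6}$.*

The two propositions give items 1–3. Item 4 follows from $|\theta_\infty-\theta_0|\prec1$ and Lemma A.6. ∎

### A.2. Proof of Proposition A.1

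Call $X\hat y$, $Z_\ell(\theta_0)\hat y$ and $U_{L+1}(\theta_0)^\top$ the *sources*. A *basic vector* is the image of a source under a product of the initial matrices $U_\ell,U_\ell^\top$ with $\ell\le L$. The empty product is allowed.

**Lemma A.3 (Positivity).** *For any two fixed basic vectors $w,w'$ in the same layer and any $\delta>0$, whp $\langle w,w'\rangle\ge-\delta$.*

*Proof.* Let $\iota_\ell=\mathbf 1/\sqrt{d_\ell}$, and let $w_j$ be the $j$th row of $\sqrt nW_\ell$. Before projection, $Z_\ell\hat y$ has entries $\phi(w_j)/\sqrt{d_\ell}$, where $\phi(w)=\sum_i\hat y_i\tilde\sigma_\ell(w^\top x_{\ell-1,i})$.

Given the lower layers, write $\phi=\mu+w^\top\beta+\phi^\circ$, with $\phi^\circ$ orthogonal to affine functions in Gaussian $L^2$. The Poincaré inequality gives $\|\phi^\circ\|_{L^2}\le C\|X_{\ell-1}\|$. Lemma A.5 gives $|\mu|\le C$ and $|\beta|=o(1)$. If $\eta_\ell=0$, the function $s\mapsto\mathbb E\tilde\sigma_\ell(s\xi)$ vanishes to second order at $\tau_{\ell-1}$, so $\mu=o(1)$. In a centered layer, the projection removes $\mu$. Hence

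$$Z_\ell\hat y=z_\ell^\circ+\mathbf 1_{\{\ell=1\}}\,\mu\iota_1+o(1),\qquad (z^\circ_\ell)_j=\phi^\circ(w_j)/\sqrt{d_\ell}.$$

Consider the list consisting of $X\hat y$, $a$, $\mu\iota_1$, the $z_\ell^\circ$, and the $\iota_\ell$ with $\ell\ge2$. Let $\mathfrak w$ be a fixed product of the matrices $W_\ell,W_\ell^\top$. We claim that, for $s,s'$ in the list,

$$\mathbb E\langle s,\mathfrak ws'\rangle\to0\quad(s\ne s'),\qquad \liminf\mathbb E\langle s,\mathfrak ws\rangle\ge0. \tag{9}$$

All the norms below have bounded moments, by Lemma A.5.

Suppose first that neither vector is a $z^\circ_\ell$. Then both are independent of $\mathfrak w$. For distinct vectors, the expectation vanishes by a sign change of $a$ or of one $W_\ell$. For equal vectors, $\mathbb E\mathfrak w$ is a nonnegative multiple of the identity, by rotation invariance and Wick's formula.

Otherwise, we may take $s=z^\circ_\ell$, with $\ell$ the largest such index in the pair. If $s'\ne s$, put $Y_j=(\mathfrak ws')_j$. If $s'=s$, put $Y_j=(\mathfrak ws)_j-\mathfrak w_{jj}s_j$. In both cases $Y_j$ depends on $w_j$ only through $\mathfrak w$. The Hermite expansion in $w_j$ gives

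$$|\mathbb E_{w_j}[\phi^\circ Y_j]|\le\|\phi^\circ\|_{L^2}\big(\mathbb E_{w_j}\|\nabla^2_{w_j}Y_j\|_F^2\big)^{1/2}.$$

To compute the Hessian in directions $x,x'$, replace two factors of $\mathfrak w$ by $\mathbf e_jx^\top/\sqrt n$ and $\mathbf e_jx'^\top/\sqrt n$, or by their transposes. Each resulting term is of one of two kinds. It may have rank one in $(x,x')$, with norm $O(1/n)$. Or it equals

$$n^{-1}(\mathfrak w_1)_{jj}\,(x^\top\mathfrak w_2x')\,(\mathfrak w_3s')_j$$

for subproducts $\mathfrak w_1,\mathfrak w_2,\mathfrak w_3$, with the $j$th entry of $s'$ deleted when $s'=s$. Summing squares over $j$ gives $\sum_j\mathbb E\|\nabla^2Y_j\|_F^2\le C/n$, and so $\sum_j\mathbb E[s_jY_j]=O(n^{-1/2})$.

When $s'=s$, the remaining term is $\sum_js_j^2\mathfrak w_{jj}$. The entries $\mathfrak w_{jj}$ concentrate uniformly around their nonnegative mean. This proves (9).

On the event of Lemma A.5, these inner products agree up to $o(1)$ with $Cn^{-1/2}$-Lipschitz functions of $\omega$. They therefore concentrate around their means. By (9), each $\iota_\ell$ with $\ell\ge2$ is asymptotically orthogonal to the images of the other vectors in the list. We can thus delete the projections $P_\ell$ from a basic vector one at a time, at cost $o(1)$. The lemma follows from (9). ∎

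We drop the bars for the rest of this section. Put

$$\hat\kappa=\sqrt{n/d_1},\qquad V_1=\hat\kappa^{-1}X_1N_\circ^{-1/2},\qquad V_\ell=U_\ell\quad(2\le\ell\le L+1).$$

By (5) and (6),

$$X_1=\hat\kappa V_1N_\circ^{1/2},\qquad \dot V_1=\hat\kappa\gamma_1(N_\circ^{1/2}r)^\top,\qquad cI\preceq N_\circ\preceq CI. \tag{10}$$

Let $R=\max(1,\max_\ell\|V_\ell\|)$ and $\Delta_\ell=V_{\ell+1}^\top V_{\ell+1}-V_\ell V_\ell^\top$. Differentiation gives

$$\dot\Delta_1=0,\qquad \dot\Delta_\ell=\gamma_\ell(Z_\ell r)^\top+(Z_\ell r)\gamma_\ell^\top\quad(2\le\ell\le L). \tag{11}$$

We will use the following fact. Suppose that $\|\Delta_\ell\|\le CD^2$ for all $\ell$ and that $R/D$ is large, where $D\ge1$. Then there are unit vectors $v_0,\dots,v_L$, with $v_{L+1}=1$, such that

$$V_\ell=Rv_\ell v_{\ell-1}^\top+O(D). \tag{12}$$

Indeed, all the $\|V_\ell\|^2$ equal $R^2+O(D^2)$, so $V_{L+1}^\top V_{L+1}=R^2v_Lv_L^\top+O(D^2)$. Suppose the analogous identity holds for $V_{\ell+1}$. Then $\|(I-v_\ell v_\ell^\top)V_\ell\|=O(D)$ and $|V_\ell^\top v_\ell|^2=R^2+O(D^2)$. Taking $v_{\ell-1}$ parallel to $V_\ell^\top v_\ell$ gives (12) and the same identity for $V_\ell$.

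Fix a large constant $R_1$. In Steps 1 and 2, the constants $c,C$ do not depend on $R_1$.

**Step 1: the longest path is selected.** Consider the *ascent flow*, obtained by replacing $r$ with $\hat y$ in (6), and call its time $s$. Put $u_\ell=X_\ell\hat y$, $z_\ell=Z_\ell\hat y$ and $\Gamma_\ell=\int_0^s\gamma_\ell$. Then

$$u_\ell=\kappa_\ell U_\ell u_{\ell-1}+z_\ell,\qquad U_\ell'=\kappa_\ell\gamma_\ell u_{\ell-1}^\top,\qquad z_\ell'=m_\ell\gamma_\ell,\qquad m_\ell=\hat y^\top M_\ell\hat y\ge0.$$

Let $s_1$ be the first time at which $R=R_1$, and fix a finite horizon $s_2$.

Apply the Euler scheme with step $h$ to this system. By induction, the vectors $u_\ell,\gamma_\ell,z_\ell$ and their increments from time zero are finite combinations of basic vectors. The increments of $U_\ell$ are combinations of their outer products. The coefficients are polynomials with nonnegative coefficients in $h,\kappa_\ell,m_\ell$ and inner products of basic vectors.

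The Euler error on $[0,s_1\wedge s_2]$ is $O(h)$, with a constant independent of $n$. Choose $h$ small and apply Lemma A.3 to the finitely many basic vectors involved. For any fixed $\delta>0$, whp on this interval,

$$\langle\gamma_\ell(s),\gamma_\ell(s')\rangle\ge-\delta,\qquad \langle u_\ell(s)-u_\ell(0),u_\ell(0)\rangle\ge-\delta. \tag{13}$$

We also have $|u_\ell(0)|\ge c$. Indeed, $|X\hat y|\to\tau_0$. Lemma A.3 and the independence of $W_\ell$ from $u_{\ell-1}(0)$ then give $|u_\ell(0)|^2\ge b_\ell^2|u_{\ell-1}(0)|^2-o(1)$.

Since $U_{L+1}'=u_L^\top$, (13) implies $\|U_{L+1}(s)\|\ge cs-C$. Taking $s_2=CR_1$, we conclude that $s_1<s_2$.

By (13), for $\ell\le L$ and $\delta$ small enough,

$$\big\langle\Gamma_\ell,(U_\ell(s)-U_\ell(0))u_{\ell-1}(0)\big\rangle=\kappa_\ell\iint\langle\gamma_\ell(s'),\gamma_\ell(s'')\rangle\langle u_{\ell-1}(s''),u_{\ell-1}(0)\rangle\,ds'ds''\ge c|\Gamma_\ell|^2-1.$$

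Hence $|\Gamma_\ell|\le C(1+\|U_\ell\|)$, and $\|Z_\ell\|\le CR$ for $\ell\ge2$. Integrating (11) gives, for $\ell\ge 2$,

$$\Delta_\ell=\Delta_\ell(0)+\Gamma_\ell z_\ell(0)^\top+z_\ell(0)\Gamma_\ell^\top+m_\ell\Gamma_\ell\Gamma_\ell^\top.$$

Therefore, for every $\ell\le L$,

$$-CR\,I\preceq\Delta_\ell\preceq C(1+\|V_\ell\|)^2I. \tag{14}$$

The upper bound yields $R\le C(1+\|V_1\|)$. By (10), $V_1-V_1(0)=\hat\kappa\Gamma_1(N_\circ^{1/2}\hat y)^\top$. At time $s_1$ we thus have $|\Gamma_1|\ge cR$ and $|u_1|\ge cR$.

We now show by induction that $|u_\ell|\ge cR^\ell$ at time $s_1$. Suppose this holds for some $\ell\le L$. For $\ell\ge2$,

$$\kappa_\ell|V_\ell^\top u_\ell|\,|u_{\ell-1}|\ge\langle u_\ell,u_\ell-z_\ell\rangle\ge\tfrac12|u_\ell|^2,\qquad |u_{\ell-1}|\le CR^{\ell-1}.$$

So $|V_\ell^\top u_\ell|\ge cR|u_\ell|$. For $\ell=1$, the same bound follows from $u_1=\hat\kappa V_1N_\circ^{1/2}\hat y$. The lower bound in (14) now gives $|V_{\ell+1}u_\ell|\ge cR|u_\ell|$, which continues the induction.

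At $\ell=L$ we obtain $|\hat y^\top f|\ge cR_1^{L+1}$. The quantity $\hat y^\top f$ is nondecreasing along the ascent flow and starts at $O(1)$, so it is positive.

In the time $s=At$, system (6) is the ascent flow with $\hat y$ replaced by $\hat y-\Pi f/A$. Take $A_0$ large in terms of $R_1$, and put $t_1=s_1/A$ and $g=A-|r|$. By continuous dependence on the vector field, system (6) satisfies at time $t_1$

$$g\ge cR_1^{L+1},\qquad R+\max_{\ell\ge2}\|Z_\ell\|\le CR_1,\qquad \|\Delta_\ell\|\le CR_1^2. \tag{15}$$

**Step 2: the longest path remains dominant.** For $t\ge t_1$, set

$$G=g^{1/(L+1)},\qquad S=\int_{t_1}^tR^{L-1}|r|,\qquad D=R_1+S.$$

The function $G$ is nondecreasing, and $G\ge cR_1$. For $\ell\ge2$ we have $|\gamma_\ell|\le CR^{L-1}$. Equations (6), (11) and (15) then give

$$\|Z_\ell\|\le CD\quad(\ell\ge2),\qquad \|\Delta_\ell\|\le CD^2.$$

Work up to the first time at which $S=G$, so that $D\le CG$. Since $f=X_1^\top\gamma_1+\sum_{\ell\ge2}Z_\ell^\top\gamma_\ell$,

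$$G^{L+1}\le|f|\le CR|\gamma_1|+CGR^{L-1},\qquad |\gamma_1|\le CR^L. \tag{16}$$

It follows that $R\ge cG$.

We claim that $|\gamma_1|\ge cR^L$. If $R\ge C_1G$ for a sufficiently large constant $C_1$, this follows from (12). If $R<C_1G$, the last term of the first inequality in (16) is $O(G^L)$. It can be absorbed because $G\ge cR_1$ is large, and the claim follows again.

By (7) and (10), $\dot g\ge c|\gamma_1|^2|r|\ge cR^{2L}|r|$. Consequently $\dot S\le C\dot g/g$, and

$$S\le C\log\frac{G}{G(t_1)}\le\frac{CG}{G(t_1)}\le\frac G2$$

when $R_1$ is large. So the stopping time is never reached.

Every $U_\ell$, $V_\ell$ and $Z_\ell$ moves at speed at most $CR^L|r|\le C\dot g/G^L$. Integration gives $R\le CG$, and bounds the displacement of $U_1$ and $Z_1$ by $CG$. Moreover $S\le C\log A$ and $d|r|/dt\le-|r|$. Before $t_1$, all the matrices are bounded by a constant depending on $R_1$. With $R_1$ now fixed, this proves (8).

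**Step 3: the limit.** At time $t_*$ we have $|r|\le1/n$, $R\asymp A^{1/(L+1)}$ and $D\le C\log A$. Put $k_\ell=\hat\kappa\kappa_2\cdots\kappa_\ell$. By (12),

$$X_\ell=k_\ell R^\ell\big(v_\ell(N_\circ^{1/2}v_0)^\top+O(\varepsilon)\big),\qquad f=k_LR^{L+1}\big(N_\circ^{1/2}v_0+O(\varepsilon)\big),$$

$$|\gamma_\ell|=(k_L/k_\ell)R^{L+1-\ell}(1+O(\varepsilon)).$$

By (10), the rows of $V_1-V_1(0)$ lie in $N_\circ^{1/2}\operatorname{range}\Pi$. So $v_0$ is within $O(\varepsilon)$ of that subspace, and $f/A$ is within $O(\varepsilon)$ of $N_\circ\operatorname{range}\Pi$. Together with $\Pi f=A\hat y-r$ and (5), this gives

$$f/A=y^*/|y|+O(\varepsilon),$$

which is item 3.

Since $|v_0|=1$ and $|N^{-1/2}y^*|=\|y\|_N$, we obtain

$$k_LR^{L+1}=A\,\frac{\|y\|_N}{|y|}\,(1+O(\varepsilon)),\qquad N_\circ^{1/2}v_0=\frac{y^*}{\|y\|_N}+O(\varepsilon).$$

Undoing the rescaling of $A$ and comparing with (2) shows that $nR^2=\Lambda(1+O(\varepsilon))$ and $k_\ell^2R^{2\ell}=\lambda_\ell(1+O(\varepsilon))$. This gives item 1.

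In (7), the term $\ell=1$ equals $\lambda_L(N+O(\varepsilon))$. Each of the other $L$ terms equals $\lambda_L(\mathcal Y+O(\varepsilon))$. This gives item 2 and the lower bound on $\bar\Theta$. ∎

### A.3. A uniform estimate for the nonlinear part

Let $\Psi_\ell(u,v)=\nabla_\theta(u^\top Z_\ell v)$. For $s\le\ell$, its $W_s$-block is $\sqrt{n/d_s}\,B_s\operatorname{diag}(v)X_{s-1}^\top$. Here $B_s=B_s^\ell(u)$ is defined by

$$B_\ell=\operatorname{diag}(P_\ell u)\,\tilde\sigma_\ell'(H_\ell),\qquad Q_s=\sqrt{n/d_{s+1}}\,P_sW_{s+1}^\top B_{s+1},\qquad B_s=\sigma_s'(H_s)\circ Q_s\quad(s<\ell). \tag{17}$$

**Lemma A.4.** *Whp the following hold simultaneously at all points within distance $\prec1$ of the initial point, and for all flat $u,v,u',v'$.*

1. *$\|B_s^\ell(u)\|\prec1$, and each block of $\Psi_\ell(u,v)$ has spectral norm $\prec n^{-1/2}$.*
2. *$\Psi_\ell(u,v)$ differs from its initial value by $\prec n^{-1/2}$ in Euclidean norm.*
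3. *$\langle\Psi_\ell(u,v),\Psi_m(u',v')\rangle$ differs from $\mathbf 1_{\{\ell=m\}}(u^\top P_\ell u')(v^\top M_\ell v')$ by $\prec n^{-1/2}$.*

*Proof.* By multilinearity and scaling, it suffices to treat vectors with entries $\pm n^{-1/2}$. There are $e^{O(n)}$ choices. Fix one of them.

*Step 1: one sample at initialization.* Fix $i$. The column $B_{s+1,i}$ depends on $W_{s+1}$ only through $h_{s+1,i}$. Condition on this vector and on all the other weights and the data. For a vector $w$ determined by layers $1,\dots,s$, the variable $w^\top W_{s+1}^\top B_{s+1,i}$ is then Gaussian. Its mean is

$$\frac{(w^\top x_{s,i})(h_{s+1,i}^\top B_{s+1,i})}{\sqrt n\,|x_{s,i}|^2},$$

and its variance is at most $|w|^2|B_{s+1,i}|^2/n$. Outside probability $e^{-c\log^2n}$, therefore,

$$|w^\top Q_{s,i}|\prec n^{-1/2}|w|\,\big(1+|h_{s+1,i}^\top B_{s+1,i}|\big). \tag{18}$$

For $\ell\ge2$, the quantity $h_{\ell,i}^\top B_{\ell,i}$ is a weighted sum of conditionally independent sub-Gaussian variables. Its conditional mean is

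$$(\mathbf 1^\top P_\ell u)\,|x_{\ell-1,i}|^2\,\mathbb E_\xi\sigma_\ell''(|x_{\ell-1,i}|\xi).$$

This is $\prec1$ under either alternative of Assumption 2.3. Hence $h_{\ell,i}^\top B_{\ell,i}\prec1$.

Taking $w=h_{s,i}\circ\sigma_s'(h_{s,i})$ in (18) propagates this bound to all lower layers. Taking coordinate vectors then shows that every $Q_s$ is flat. Taking $w=w_0\circ\sigma_s'(h_{s,i})$ for a fixed unit vector $w_0$, and summing squares over $i$, gives $|B_s^\top w_0|\prec1$ whp.

*Step 2: perturbation.* Consider a base point satisfying the bounds of Lemma A.5. Suppose that $Q_{s'}$ is flat for $s'\ge s$, and that $\|B_{s'}\|\prec1$ for $s'>s$. At any point within distance $\prec1$, marked by a superscript $+$, Lemma A.6 gives $\|H^+_{s'}-H_{s'}\|_F\prec\sqrt n$. Now use

$$B_s^+-B_s=(\sigma_s'(H_s^+)-\sigma_s'(H_s))\circ Q_s+\sigma_s'(H_s^+)\circ(Q_s^+-Q_s),$$

$$\|Q_s^+-Q_s\|_F\le C\|W^+_{s+1}-W_{s+1}\|_F\|B_{s+1}\|+C\|W_{s+1}^+\|\,\|B^+_{s+1}-B_{s+1}\|_F.$$

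Downward induction, starting from the flatness of $P_\ell u$, yields

$$\|B_s^+-B_s\|_F\prec1. \tag{19}$$

*Step 3: spectral norms.* Lemma A.5 gives $\|B_\ell\|\prec1$. Suppose that this bound holds whp above layer $s$. For a fixed unit vector $w_0$, the base points of Step 2 that also satisfy $|B_s^\top w_0|\prec1$ have probability at least $1/2$.

Apply (3) with radius $\sqrt n\log n$, and then (19). This gives $|B_s^\top w_0|\prec1$ outside probability $e^{-n\log^2n/4}$. A net over $w_0$ gives $\|B_s\|\prec1$ whp.

Thus the set $\mathcal G$ of $\omega$ at which all these bounds hold has probability $1-o(1)$. By (3), outside probability $e^{-n\log^2n/4}$, the whole ball in the statement lies within distance $\prec1$ of one point of $\mathcal G$. Then (19), Lemma A.6 and $\|v\|_\infty=n^{-1/2}$ give items 1 and 2.

*Step 4: inner products.* Let $Y$ be the inner product in item 3. Apply the preceding argument to the parts of $\mathcal G$ on which $Y$ lies above and below its median. Outside probability $2e^{-n\log^2n/4}$, the value of $Y$ on the whole ball is within $\prec n^{-1/2}$ of that median. Since $Y$ has bounded moments, the median may be replaced by $\mathbb EY$.

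To compute this expectation, write $\Psi_\ell(u,v)=\sum_j(P_\ell u)_j\psi_{\ell,j}(v)$. Given the lower layers, the $\psi_{\ell,j}$ are independent, and their $W_\ell$-blocks are mutually orthogonal. By Gaussian integration by parts, their lower blocks have conditional mean

$$\bar\psi(v)=d_\ell^{-1/2}\,DX_{\ell-1}^*\Big[X_{\ell-1}\operatorname{diag}\big(v_i\,\mathbb E_\xi\sigma_\ell''(|x_{\ell-1,i}|\xi)\big)\Big].$$

For $\ell=1$ there are no lower blocks. Otherwise, Assumption 2.3 and Lemma A.5 show that both $|\bar\psi(v)|$ and $|(\mathbf 1^\top P_\ell u)\bar\psi(v)|$ are $\prec n^{-1/2}$ in every $L^q$. The pairs of distinct neurons, and the case $\ell>m$, therefore contribute $\prec n^{-1/2}$. The pairs of equal neurons give the stated main term.

A union bound over the sign vectors completes the proof. ∎

### A.4. Proof of Proposition A.2

Call a family of functions of $\omega$ *stable* if each changes by $\prec n^{-1/2}$ between any $\omega,\omega'$ with $|\omega-\omega'|\le\log n$ that lie in a common event of probability $1-o(1)$. All estimates below are uniform in $t\le t_*$.

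**Step 1: the linear system is flat.** Let $\omega$ satisfy (8) and Lemma A.5, and let $|\omega'-\omega|\le\log n$. Apply Lemma A.9 to the linear system for $\omega'$, in the variables $(\bar U,\zeta)$, using the solution for $\omega$ as the reference curve.

The data and the initial values differ by $\prec n^{-1/2}$. The output is multilinear of degree at most $L+1$ in matrices of norm $O(R)$. So the hypotheses hold with $h=CR^{L-1}|\bar r|$ and $\delta\prec n^{-1/2}$.

Thus $\bar U_\ell,\bar Z_\ell,\bar r,\bar\gamma_\ell$ are stable. By symmetry and Lemma A.7, the vectors $\bar r$ and $\bar\gamma_\ell$ are flat.

**Step 2: an approximate trajectory.** Define

$$\bar\theta(t)=\theta_0+\big(\bar U(t)-\bar U(0)\big)+E(t),\qquad E(t)=\int_0^t\sum_\ell\Psi_\ell(\bar\gamma_\ell,\bar r)\big|_{\theta_0}\,ds.$$

Then $|\bar\theta-\theta_0|\prec1$. Each block of $\bar U(t)-\bar U(0)$ has nuclear norm $\prec1$. By Lemma A.4, each block of $E$ has spectral norm $\prec n^{-1/2}$. Item 2 of that lemma and bilinearity show that $\bar\theta$ is stable.

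The row and column norms of $n^{-1/2}(H_\ell(\bar\theta)-H_\ell(\theta_0))$ are stable, and their squares sum to $\prec1$. By Lemma A.7, each of them is $\prec n^{-1/2}$. The same bound follows for the rows and columns of $Z_\ell(\bar\theta)-Z_\ell(\theta_0)$. It holds for $\bar Z_\ell-Z_\ell(\theta_0)$ by (6) and flatness.

For flat $u,v$, integrate along the segment from $\theta_0$ to $\bar\theta$. Up to errors $\prec n^{-1/2}$, items 2, 1 and 3 of Lemma A.4 give, in that order,

$$\begin{aligned}u^\top(Z_\ell(\bar\theta)-Z_\ell(\theta_0))v&\approx\langle\Psi_\ell(u,v)|_{\theta_0},\bar\theta-\theta_0\rangle\approx\langle\Psi_\ell(u,v)|_{\theta_0},E\rangle\\&\approx\int_0^t(u^\top\bar\gamma_\ell)(v^\top M_\ell\bar r)\,ds=u^\top(\bar Z_\ell-Z_\ell(\theta_0))v.\end{aligned}$$

Lemma A.8 and (4) now imply

$$\|Z_\ell(\bar\theta)-\bar Z_\ell\|+\|X_\ell(\bar\theta)-\bar X_\ell\|+|f(\bar\theta)-\bar f|\prec n^{-1/6}. \tag{20}$$

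**Step 3: continuity of the Jacobian.** Define $Q^f_L=P_La\mathbf 1^\top$ and $B^f_s=\sigma_s'(H_s)\circ Q_s^f$, with the recursion for $Q_s^f$ as in (17). The $W_s$-block of $Df^*v$ is $\sqrt{n/d_s}\,B_s^f\operatorname{diag}(v)X_{s-1}^\top$.

Suppose that $Q^f_{s'}(\bar\theta)$ is flat for all $s'\ge s$. This holds for $s=L$ by Step 1. Moving the point by $\rho\le1$ changes each $h_{s',i}$ by $\prec\sqrt n\rho$. By the decomposition used for (19), applied to one column, it changes each column of $B^f_s$ and $Q_{s-1}^f$ by $\prec\rho$.

The entries of $Q^f_{s-1}(\bar\theta)$ are therefore stable. Its columns have norm $\prec1$, so Lemma A.7 shows that it is flat. By induction this holds in every layer, and hence

$$\|Df(\theta)-Df(\bar\theta)\|\prec|\theta-\bar\theta|\qquad\text{whenever }|\theta-\bar\theta|\le1. \tag{21}$$

**Step 4: comparison up to $t_*$.** By (4) and the chain rule, at any $\theta$,

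$$Df^*\bar r=\big(\kappa_\ell\gamma_\ell(X_{\ell-1}\bar r)^\top\big)_{\ell\le L+1}+\sum_\ell\Psi_\ell(\gamma_\ell,\bar r). \tag{22}$$

Let $\rho=|\theta-\bar\theta|\le1$. By (20) and Lemma A.6, up to errors $\prec n^{-1/6}$,

$$|\gamma_\ell(\theta)-\bar\gamma_\ell|\le CR^{L-\ell}\rho,\qquad \|X_\ell(\theta)-\bar X_\ell\|\le CR^{\ell-1}\rho.$$

Also $|\Psi_\ell(u,v)|\le CR^{\ell-1}|u||v|$ at $\theta$.

In (22), replace $\gamma_\ell$ and $X_{\ell-1}$ by their barred versions. Then move $\Psi_\ell(\bar\gamma_\ell,\bar r)$ to $\theta_0$ using Lemma A.4. The resulting expression is $d\bar\theta/dt$, so

$$|Df(\theta)^*\bar r-d\bar\theta/dt|\le CR^{L-1}|\bar r|\,\rho+\delta,\qquad \delta\prec n^{-1/6}.$$

Together with (8), (20) and (21), this verifies the hypotheses of Lemma A.9. Hence $|\theta(t)-\bar\theta(t)|\prec n^{-1/6}$ for $t\le t_*$.

**Step 5: the NTK.** In this step, everything is evaluated at $\bar\theta(t_*)$. The vectors $\gamma_\ell$ are within $\prec n^{-1/2}$ of $\bar\gamma_\ell$, so they are flat. The recursion gives

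$$B_s^f=b_s\gamma_s\mathbf 1^\top+\tilde B_s,\qquad \tilde B_s=\sum_{\ell\ge s}B_s^\ell(\gamma_\ell),\qquad \|\tilde B_s\|\prec1.$$

The columns of $\tilde B_s$ are stable by Step 3. Lemma A.7 shows that $\tilde B_s^\top\gamma_s$ is flat. Since $\|K_s\|_F\prec\sqrt n$, it also shows that the off-diagonal entries of $K_s$ are $\prec n^{-1/2}$.

Expand $\Theta=K_L+\sum_s(n/d_s)(B_s^{f\top}B^f_s)\circ K_{s-1}$. The cross terms have norm $\prec n^{-1/2}$. By (20), $\Theta-\bar\Theta$ therefore equals, up to $\prec n^{-1/6}$, the matrix

$$\mathcal E=\sum_s\frac n{d_s}(\tilde B_s^\top\tilde B_s)\circ K_{s-1}-\sum_\ell|\gamma_\ell|^2M_\ell .$$

The bilinear form of the first sum is $\langle\sum_\ell\Psi_\ell(\gamma_\ell,v),\sum_\ell\Psi_\ell(\gamma_\ell,v')\rangle$. Item 3 of Lemma A.4 gives $v^\top\mathcal Ev'\prec n^{-1/2}$ for all flat $v,v'$.

Average this bound over $v$ with independent entries $\pm n^{-1/2}$, taking $v_i'=\operatorname{sign}(\mathcal E_{ii})v_i$. We obtain $n^{-1}\sum_i|\mathcal E_{ii}|\prec n^{-1/2}$. The diagonal entries are stable, so by Lemma A.7 each is $\prec n^{-1/2}$.

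The off-diagonal part of $\mathcal E$ has row and column norms $\prec n^{-1/2}$, by the bounds on $\tilde B_s$, $K_s$ and $M_\ell$. Lemma A.8 gives $\|\Theta-\bar\Theta\|\prec n^{-1/6}$.

**Step 6: infinite time.** By Step 5, (21) and Proposition A.1, we have $\Theta\succeq cI$ on the ball of radius $n^{-1/12}$ around $\bar\theta(t_*)$. At time $t_*$, the true residual is $\prec n^{-1/6}$.

Inside the ball, $-d|r|/dt=|\dot\theta|^2/|r|\ge c|\dot\theta|$. The remaining path therefore has length $\prec n^{-1/6}$ and never leaves the ball. The flow converges, and its residual decays exponentially. The stated bounds follow from (20), (21), Step 5 and Lemma A.6. ∎

### A.5. Proofs of the corollaries

We return to the original scaling.

*Corollary 3.2.* The training block of $\mathcal Y$ is $y_{\rm tr}y_{\rm tr}^\top/\|y\|_N^2$, and its norm is bounded above and below. Items 1 and 2 follow from Weyl's inequality and the Davis–Kahan theorem. Item 3 follows from item 4 of Theorem 3.1 and the Hoffman–Wielandt inequality for singular values.

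The between-class trace is the trace of $K_{\ell,\rm tr}$ against a projection of rank $K-1$. It equals $\lambda_\ell(|y_c|^2/\|y\|_N^2+O(\varepsilon))$, where $y_c$ is the centered vector of training labels. The within-class trace is $n_{\rm tr}\tau_\ell^2(1+o(1))$, by Lemma A.5 and item 4 of Theorem 3.1. Taking ratios proves item 4. ∎

*Corollary 4.1.* For a test sample in class $a$,$$y_i^*=b_1^2x_i^\top X_{\rm tr}\alpha+\eta_1^2(TJ_{\rm tr}^\top\alpha)_a/p.$$

Woodbury's identity gives $J_{\rm tr}^\top\alpha/p=(G_K^{-1}+\eta_1^2T)^{-1}y^0$. The test inputs are independent of $\alpha$ and $X_{\rm tr}$, so the stated law follows. The error bound is item 3 of Theorem 3.1. ∎

*Corollary 4.2.* Every entry of $T$ is $1+O(p^{-1/2})$. Hence $m_+-m_-=o(1)$ and $s_+/s_-\to1$.

We check that $s_\pm\ge c$. The equation $N_{\rm tr}\alpha=y_{\rm tr}$ gives $\nu\alpha=J_{\rm tr}k+O(|X_{\rm tr}\alpha|)$ for some $k\in\mathbb R^2$. The two columns of $X_{\rm tr}J_{\rm tr}$ are independent Gaussian vectors. So whp $|X_{\rm tr}J_{\rm tr}k|\ge c|J_{\rm tr}k|$ for all $k$. It follows that $|X_{\rm tr}\alpha|\ge c|\alpha|\ge c\sqrt n$.

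Thus the empirical distribution functions of $y_i^*$ in the two test classes are uniformly within $o(1)$ of one Gaussian distribution function with bounded density. By Markov's inequality, the fraction of test samples with $|f_i/A-y_i^*|>\varepsilon^{2/3}$ is $O(\varepsilon^{2/3})$. The distribution functions of the outputs in the two classes therefore differ uniformly by $O(\varepsilon^{2/3})+o(1)$. ∎

### A.6. Auxiliary lemmas

**Lemma A.5 (Initialization).** *Fix a Lipschitz function $\varphi$. Outside probability $e^{-c\log^2n}$, the norms of $W_\ell,a,X_\ell,Z_\ell$ are at most $C$, and*

$$\sum_i(|x_{\ell,i}|-\tau_\ell)^2\le C,\qquad \max_i\big||x_{\ell,i}|-\tau_\ell\big|\le\frac{C\log n}{\sqrt n},\qquad \|\varphi(H_\ell)-\mathbb E\varphi(\tau_{\ell-1}\xi)\mathbf 1\mathbf 1^\top\|\le C\sqrt n .$$

*The same bounds hold in every fixed $L^q$.*

*Proof.* The bounds for the Gaussian matrices and for layer $0$ are standard. Assume the bounds for layer $\ell-1$, and condition on that layer.

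The rows of $\varphi(H_\ell)$ are independent. Each of their one-dimensional projections is a $C$-Lipschitz function of a Gaussian vector. A net argument bounds the norm of the centered matrix by $C\sqrt n$. The mean row differs from $\mathbb E\varphi(\tau_{\ell-1}\xi)\mathbf 1^\top$ by at most $C(\sum_i(|x_{\ell-1,i}|-\tau_{\ell-1})^2)^{1/2}$. This proves the last bound. Taking $\varphi=\sigma_\ell$ and $\varphi=\tilde\sigma_\ell$ bounds $X_\ell$ and $Z_\ell$.

The vector $(|x_{\ell,i}|)_i$ is a $Cn^{-1/2}$-Lipschitz function of $\sqrt nW_\ell$. The conditional root mean square of its $i$th entry is within $C\big||x_{\ell-1,i}|-\tau_{\ell-1}\big|+C/n$ of $\tau_\ell$. Concentration gives the other two bounds.

All the quantities grow at most polynomially in $n$ and $|\omega|$, which gives the moment bounds. ∎

**Lemma A.6 (Lipschitz bounds).** *Suppose that $\|W_s\|\le CR$ and $\|X_s\|\le CR^s$ at a point, where $R\ge1$. Moving $\theta$ by $\rho\le1$ changes each of $X_\ell$, $Z_\ell$ and $H_\ell/\sqrt n$ by at most $CR^{\ell-1}\rho$ in Frobenius norm. If $R\prec1$, then moving $(\theta,X)$ by $\rho\prec1$ changes them by $\prec\rho$.*

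*Proof.* Use induction, the Lipschitz property of the activations, and

$$n^{-1/2}\|H_\ell^+-H_\ell\|_F\le\|W_\ell^+-W_\ell\|_F\|X^+_{\ell-1}\|+\|W_\ell\|\,\|X_{\ell-1}^+-X_{\ell-1}\|_F.\qquad∎$$

**Lemma A.7 (Delocalization).** *Let $Y_1,\dots,Y_m$, with $m\le n^C$, be identically distributed and stable. If $m^{-1}\sum_i|Y_i|\prec n^{-1/2}$ whp, then $\max_i|Y_i|\prec n^{-1/2}$ whp.*

*Proof.* Let $\Omega$ be the event on which both hypotheses hold, with a common bound $\beta\prec n^{-1/2}$. Since the $Y_i$ are identically distributed, $\mathbb P(|Y_i|>4\beta)\le1/4+\mathbb P(\Omega^c)$. Apply (3) to $\Omega\cap\{|Y_i|\le4\beta\}$. This gives $\mathbb P(\Omega,\ |Y_i|>5\beta)\le e^{-\log^2n/4}$. Now take a union bound. ∎

The same union bound covers a polynomially fine grid of times. The functions used in Section A.4 have polynomially bounded Lipschitz constants in $t$, so the conclusion holds uniformly on $[0,t_*]$. We apply the lemma separately to each cell or pair of cells.

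**Lemma A.8 (Testing with flat vectors).** *Let $\mathcal E$ have row and column norms at most $\beta n^{-1/2}$. Suppose that $|u^\top\mathcal Ev|\le\beta n^{-1/2}$ whenever $\|u\|_\infty,\|v\|_\infty\le n^{-1/2}$. Then $\|\mathcal E\|\le3\beta n^{-1/6}$.*

*Proof.* Split two unit vectors according to whether their entries exceed $n^{-1/3}$ in absolute value. The two bounded parts contribute at most $n^{1/3}\beta n^{-1/2}$. Each remaining part has at most $n^{2/3}$ nonzero entries. By the row and column bounds, it contributes at most $n^{1/3}\beta n^{-1/2}$. ∎

**Lemma A.9 (Stability).** *Let $\dot\vartheta=DF(\vartheta)^*r$, where $r=\Pi(A\hat y-F(\vartheta))$. Let $\bar\vartheta(t)$ and $\bar r(t)=\Pi\bar r(t)$ be reference curves on $[0,t_*]$. Suppose that $\delta\prec n^{-1/6}$, $1\le\beta\prec1$, $h\ge0$ and $\int_0^{t_*}h\le C\log A$. Suppose also that*

$$|\vartheta(0)-\bar\vartheta(0)|\le\delta,\qquad |\Pi(A\hat y-F(\bar\vartheta))-\bar r|\le\delta,$$

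*and that, whenever $\rho=|\vartheta'-\bar\vartheta(t)|\le1$,*

$$|DF(\vartheta')^*\bar r-d\bar\vartheta/dt|\le h(t)\rho+\delta,\qquad \|DF(\vartheta')-DF(\bar\vartheta)\|\le\beta\rho .$$

*Then $\sup_{t\le t_*}|\vartheta-\bar\vartheta|\prec\delta$.*

*Proof.* Put $\rho=|\vartheta-\bar\vartheta|$. The hypotheses give

$$\Pi DF(\vartheta)(\vartheta-\bar\vartheta)=\bar r-r+O(\delta+\beta\rho^2).$$

Therefore

$$\tfrac12\tfrac{d}{dt}\rho^2\le h\rho^2+\delta\rho-|r-\bar r|^2+C|r-\bar r|(\delta+\beta\rho^2).$$

As long as $\rho\le1/(\beta\sqrt{t_*})$, it follows that

$$\tfrac{d}{dt}\rho^2\le(2h+C/t_*)\rho^2+Ct_*\delta^2.$$

Grönwall's inequality gives $\rho\le CA^Ct_*\delta$. For small $c_*$ this is below $1/(\beta\sqrt{t_*})$, so the bound holds on all of $[0,t_*]$. ∎
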